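# PI Control Turns Any Descent Optimizer into a Constrained Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual optimistic ascent (PI control) adjusts Lagrange multipliers around an existing training pipeline. Its equivalence with the Augmented Lagrangian method (ALM) gives local guarantees on non-convex problems, but breaks down when the pipeline takes several primal steps or uses curvature. We prove that PI control converges without this equivalence. The primal optimizer may be a black box, required only to descend when its input gradients vary slowly. This covers Adam, momentum and safeguarded Newton methods, with any number of primal steps per multiplier update. On regular non-convex problems with equality and inequality constraints, constant gains drive the KKT residual to zero at the rate $O(1/\sqrt T)$. Mini-batch estimates of the objective and constraints give a sample complexity of $O(\varepsilon^{-4})$. Every nondegenerate local minimizer can be recovered. Each constraint also stays below an exponential envelope, up to an error inversely proportional to the optimism coefficient, which ALM started from zero multipliers cannot guarantee for any penalty.

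## 1 Introduction

Constrained learning problems are usually solved by letting a standard optimizer descend the Lagrangian while a separate rule adjusts the multipliers. PI control, also called dual optimistic ascent, is a successful rule of this kind (Stooke et al., 2020; Sohrabi et al., 2024). Its appeal is that the primal optimizer stays unchanged.

Ramirez & Lacoste-Julien (2025) showed that PI control and descent–ascent on the Augmented Lagrangian have the same primal iterates under equality constraints. Under inequality constraints, the two have the same stable points satisfying strict complementarity. Their analysis leaves two gaps:

1. For non-convex problems the guarantees are local, and global convergence is left open.
2. The equivalence needs exactly one first-order primal step per dual update. The authors conclude that PI control lacks a foundation with multi-step or second-order optimizers, and recommend ALM there.

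We address both gaps. In §3.1 we define *descent optimizers* by one inequality between the gradients an optimizer receives and the steps it returns. Common first- and second-order methods satisfy it (Proposition 1). For a broad class of optimizers with fading memory, it is *equivalent* to the usual guarantee on unconstrained problems (Theorem 1).

Our main result, Theorem 2, shows that PI control turns every descent optimizer into a convergent constrained optimizer. The gains do not depend on the target accuracy. The number of primal steps matters only through the total learning rate between dual updates. Boundedness of the multipliers is proved, and strict complementarity is not needed.

In §4 we derive complexity bounds and local linear rates, and exhibit a problem on which PI control and ALM behave differently for every penalty. We also show that two main hypotheses cannot be dropped.

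**Scope.** We consider smooth problems with compact feasible sets and linearly independent active gradients. "Global" means that the initial point need not be near a solution. Any feasible start is allowed, and so is any start at all when the constraints are convex. The global guarantee concerns KKT points, and its constants depend on the problem and the optimizer.

## 2 Background

### 2.1 Constrained Optimization

Let $f:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^m$ have locally Lipschitz derivatives, and partition $\{1,\dots,m\}$ into $\mathcal I$ and $\mathcal E$. We study

$$\min_x f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i\in\mathcal I),\qquad g_i(x)=0\ \ (i\in\mathcal E).$$

**Definitions.** The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$, and $\nabla g$ is the $m\times d$ Jacobian. Multipliers lie in $Y=\{\lambda:\lambda_i\ge0\text{ for }i\in\mathcal I\}$, and $\Pi$ is the projection onto $Y$. The violation of constraint $i$ is $\operatorname{viol}_i(x)=|(\Pi g(x))_i|$. For $\lambda\in Y$, the *KKT residual* is

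$$R(x,\lambda)=\|\nabla_x\mathcal L(x,\lambda)\|+\|\Pi g(x)\|+\|\lambda\odot g(x)\|,$$

where $\odot$ is the entrywise product. It vanishes exactly at KKT pairs.

Fix $b\in\mathbb R^m_+$, which bounds the violations allowed at initialization. Let

$$S=\{x:\operatorname{viol}_i(x)\le b_i\text{ for all }i\}.$$

**Assumption 1 (LICQ).** At every feasible point, the gradients of the active constraints are linearly independent.

**Assumption 2 (Consistent linearizations).** The set $S$ is nonempty and compact. At each $x\in S$, the equality gradients are linearly independent, and some $p\in\mathbb R^d$ satisfies

$$g_i(x)+\langle\nabla g_i(x),p\rangle<0\ \ (i\in\mathcal I),\qquad g_i(x)+\langle\nabla g_i(x),p\rangle=0\ \ (i\in\mathcal E).$$

For $C^\infty$ constraints, Assumption 1 holds for almost every choice of constraint levels (Spingarn & Rockafellar, 1979).

Suppose Assumption 1 holds and the feasible set is nonempty and compact. Then Assumption 2 holds with $b=0$. If the inequalities are convex and the equalities affine, it holds for every $b$: take $p$ to be the vector from $x$ to a Slater point.

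### 2.2 Dual Optimistic Ascent around a Black Box

An *optimizer* receives vectors $w_0,w_1,\dots$ and answers each $w_k$ with a direction $u_k$. It may keep a state and use side information, such as Hessians.

We run it in rounds of $K$ steps with learning rate $\eta_x$. Write $x^k$ for the primal iterates and $x_t=x^{tK}$. Round $t\ge0$ is

$$
\begin{aligned}
\lambda_t&=\Pi\big(\lambda_{t-1}+\eta_{\rm dual}\,\hat g_t+\omega(\hat g_t-\hat g_{t-1})\big),\\
x^{k+1}&=x^k-\eta_xu_k,\qquad tK\le k<(t+1)K.
\end{aligned}\tag{PI}
$$

Here $\omega$ is the optimism coefficient, $\lambda_{-1}$ is the initial multiplier, and $\hat g_{-1}=\hat g_0$. Constraint values and gradients may be inexact:

$$\hat g_t=g(x_t)+\xi_t,\qquad\|w_k-\nabla_x\mathcal L(x^k,\lambda_t)\|\le\zeta_k(1+\|\lambda_t\|).$$

Thus $\zeta_k$ can be any bound on the errors in $\nabla f$ and $\nabla g$. We call $\tau=K\eta_x$ the *learning rate per round*.

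With $K=1$, $u_k=w_k$ and no errors, (PI) is the method of Ramirez & Lacoste-Julien (2025), with the multiplier index shifted by one. They compare it with the following method, where $0<\eta_{\rm dual}\le c$:

$$
\begin{aligned}
x_{t+1}&=x_t-\eta_x\nabla_x\mathcal L\big(x_t,\Pi(\lambda_t+c\,g(x_t))\big),\\
\lambda_{t+1}&=(1-\eta_{\rm dual}/c)\lambda_t+(\eta_{\rm dual}/c)\,\Pi(\lambda_t+c\,g(x_{t+1})).
\end{aligned}\tag{AL-GDA}
$$

**Literature gaps.** Sohrabi et al. (2024) already describe the primal update as a black box, but later analyses take a different route. Zhao (2026) extends the ALM equivalence to matrix gains for equality constraints. Centorrino et al. (2026) study PID feedback around a gradient flow.

Known $O(\varepsilon^{-2})$ bounds for non-convex multiplier methods use purpose-built primal steps:

- Zhang & Luo (2020) add proximal smoothing for polyhedral constraints.
- B. Liu et al. (2026) use Gauss–Newton steps for equality constraints, under LICQ and from a nearly feasible start.
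- Zhu & Li (2026) use smoothed prox-linear steps for inequalities, under strict complementarity and a form of LICQ.

The LUR framework (arXiv:2612.12556) shares our aim of reusing unconstrained algorithms, but applies them to reformulations of the problem. We analyze the unmodified multiplier rule and leave the primal method unspecified.

## 3 PI Control Needs Only a Descent Optimizer

### 3.1 Descent Optimizers

For a finite interval $J$ of step indices, let

$$V(J)=\sum_{k:\,k,k+1\in J}\|w_{k+1}-w_k\|^2.$$

**Definition 1 (Descent optimizer).** An optimizer is a *descent optimizer* if there are $\kappa>0$ and constants $C_W$, for $W\ge1$, with the following property. In every run and for every interval $J$, if all inputs up to the end of $J$ have norm at most $W$, then

$$\sum_{k\in J}\langle w_k,u_k\rangle\ \ge\ \kappa\sum_{k\in J}\Big(\frac{\|w_k\|^2}{W}+\|u_k\|^2\Big)-C_W\big(1+V(J)\big).\tag{1}$$

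Individual steps may go uphill. The term $V(J)$ allows for the lag caused by momentum, and the factor $1/W$ allows for normalized steps. In control terms, (1) is strict passivity at low frequencies. See Lessard et al. (2016) for the use of such quadratic inequalities in optimization.

**Proposition 1 (Preconditioned momentum methods).** *Let $a,B>0$ and $\rho\in(0,1)$. Suppose that*

$$u_k=P_k\sum_{j=0}^k\pi_{k,j}w_{k-j},\qquad\sum_{j=0}^k\pi_{k,j}=1,\qquad|\pi_{k,j}|\le B\rho^j.$$

*Suppose also that $P_k$ is symmetric, and that $(a/W)I\preceq P_k\preceq I/a$ whenever $W\ge1$ bounds all inputs so far. Then the optimizer is a descent optimizer, however the $P_k$ and $\pi_{k,j}$ are chosen.*

*Proof.* See Appendix A. ∎

This covers:

- gradient descent, heavy-ball and Nesterov momentum, clipping, and bounded gradient delays;
- RMSProp, AMSGrad and Adam (Kingma & Ba, 2015), for all $\beta_1,\beta_2\in[0,1)$ and any positive damping;
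- Newton, quasi-Newton and natural gradient methods whose matrices have eigenvalues kept in a fixed compact subset of $(0,\infty)$.

We next compare (1) with what unconstrained optimization already demands. For $\rho\in(0,1)$, let

$$d_k=\sum_{i=1}^k\rho^i\|w_{k-i+1}-w_{k-i}\|.$$

Call a deterministic optimizer *forgetful with response* $\Psi$ if, for some $\rho$ and constants $B_W$,

$$\|u_k-\Psi(w_k)\|\le B_W(\rho^k+d_k)$$

whenever the inputs so far are bounded by $W$. Thus $\Psi(w)$ is the direction it settles on under a constant gradient $w$.

The response is *standard* in either of two cases:

- It is positively homogeneous of degree one and bounded on the unit sphere, as for momentum methods.
- It satisfies $\|\Psi(w)\|\le B\min\{\|w\|,1\}$ for some $B$, as for Adam.

**Theorem 1 (Unconstrained guarantees suffice).** *For a forgetful optimizer with a standard response, the following are equivalent.*

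1. *It is a descent optimizer.*
2. *There is $\Gamma>0$ such that, for every $W\ge1$, every $x^0$, and every lower-bounded $F$ with Lipschitz gradient and $\|\nabla F\|\le W$, its iterates on $F$ satisfy*

$$\limsup_{\eta_x\to0}\ \eta_x\sum_{k\ge0}\|\nabla F(x^k)\|^2\le\Gamma W\big(F(x^0)-\inf F\big).$$

*Proof.* See Appendix A. ∎

### 3.2 Global Convergence

Write $R_t=R(x_t,\lambda_t)$, and measure the errors in round $t$ by

$$N_t=\frac{\omega}{\tau}\|\xi_t\|^2+\frac1K\sum_{k=tK}^{(t+1)K-1}\zeta_k^2.$$

**Theorem 2 (PI control with any descent optimizer).** *Let Assumptions 1 and 2 hold. Fix a descent optimizer and $\Lambda_0\ge0$. There is $\alpha_0>0$ such that every $\alpha\in(0,\alpha_0]$ admits a constant $C$ with the following property.*

*Let $K\ge1$ be arbitrary, and choose*

$$\omega\ge C,\qquad\tau=K\eta_x\le\frac1{C\omega},\qquad\eta_{\rm dual}=\alpha\omega\tau.\tag{2}$$

*Run (PI) from any $x_0$ with $\operatorname{dist}(x_0,S)\le1/\omega$ and any $\lambda_{-1}\in Y$ with $\|\lambda_{-1}\|\le\Lambda_0$. Suppose that $\zeta_k^2\le1/C$ and $\|\xi_t\|^2\le\tau/(C\omega)$. Then the primal and dual iterates are bounded, and the following hold for every $T\ge1$.*

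*(a) Stationarity:*

$$\sum_{t<T}\Big(R_t^2+\frac{\|x_{t+1}-x_t\|^2}{\tau^2}\Big)\le\frac C\tau+C\sum_{t<T}N_t.$$

*(b) Constraint envelope: for every $i$,*

$$g_i(x_T)\le(1+\alpha\tau)^{-T}g_i(x_0)+\frac C\omega.$$

*For $i\in\mathcal E$, the same holds with $-g_i$ in place of $g_i$.*

*(c) Objective:*

$$f(x_T)\le f(x_0)+C\Big(\|\Pi g(x_0)\|+\frac1\omega+\tau\sum_{t<T}N_t\Big).$$

*Proof.* See Appendix B. ∎

**Mechanism.** Put $\beta=\eta_{\rm dual}/\omega$. The dual update is projected ascent with step $\omega$ on the condition

$$(1+\beta)g(x_t)\le g(x_{t-1}),$$

with equality on $\mathcal E$. This constrains the optimizer's *motion*, however that motion is produced. Such velocity constraints underlie the methods of Muehlebach & Jordan (2022) and Allibhoy & Cortés (2022). Ren et al. (2026) enforce them with fast multiplier dynamics in continuous time.

The proof shows that the optimizer dissipates the energy $f+\|\lambda\|^2/(2\omega)$. The controller puts energy back at a rate of $O(\beta/\omega)$ times the squared deviation of $\lambda_t$ from its moving average. Under LICQ, $\lambda_t$ is within $O(R_t)$ of a Lipschitz function of $x_t$. The deviation is therefore bounded by the dissipation itself, and a large $\omega$ closes the loop.

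This is a small-gain argument in the sense of Zames (1966). The Lipschitz function is the multiplier estimate of Glad & Polak (1979), in the form given by Lucidi (1992).

## 4 Implications and Discussion

### 4.1 Convergence Rates

**Corollary 1 (Exact gradients).** *In Theorem 2, suppose there are no errors. Then $R_t\to0$ and $\min_{t<T}R_t\le\sqrt{C/(\tau T)}$. Every limit point is a KKT pair. If the KKT points are isolated, the whole sequence $(x_t,\lambda_t)$ converges.*

**Corollary 2 (Mini-batches).** *Fix $K$ and gains satisfying (2). Suppose batches of size $n$ give sub-Gaussian errors:*

$$\mathbb E\,e^{n\zeta_k^2/\sigma_0^2}\le2,\qquad\mathbb E\,e^{n\|\xi_t\|^2/\sigma_0^2}\le2.$$

*For $\varepsilon,p\in(0,1)$, there are $T=O(\varepsilon^{-2})$ and $n=O(\varepsilon^{-2}\log(2/p))$ such that $T^{-1}\sum_{t<T}R_t^2\le\varepsilon^2$ with probability at least $1-p$.*

*Proofs.* See Appendix C. ∎

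The orders $\varepsilon^{-2}$ and $\varepsilon^{-4}$ are those of the dimension-free lower bounds for *unconstrained* problems (Carmon et al., 2020; Arjevani et al., 2023). Single-loop penalty methods with sampled constraints have bounds of $\tilde O(\varepsilon^{-5})$ (Alacaoglu & Wright, 2024) and $\tilde O(\varepsilon^{-6})$ (arXiv:2612.33247). Those results use different regularity and noise assumptions, and do not need large batches.

### 4.2 Recovering All Local Solutions

The main guarantee that Ramirez & Lacoste-Julien transfer from ALM is linear convergence to every regular strict local minimizer. It survives with multi-step and second-order optimizers.

Call a local minimizer $x^*$ *nondegenerate* if $f$ and $g$ are $C^2$ near it, LICQ and strict complementarity hold, and $\nabla_x^2\mathcal L(x^*,\lambda^*)$ is positive definite on the tangent space of the active constraints.

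**Corollary 3 (Local convergence).** *In Theorem 2 without errors, let $x^*$ be a nondegenerate local minimizer. There is $\bar\omega$, independent of $K$, such that every run with $\omega\ge\bar\omega$ and $\|x_0-x^*\|\le1/\omega$ converges to $(x^*,\lambda^*)$. For the optimizers of Proposition 1, convergence is R-linear.*

*Proof.* See Appendix C. ∎

### 4.3 A Guarantee That ALM Does Not Share

By Theorem 2(b), an initially satisfied constraint is never violated by more than $C/\omega$, even while other constraints are being repaired. ALM trades violations against each other, and a larger penalty does not prevent this.

**Proposition 2 (Separation from ALM).** *Consider $f=0$ on $\mathbb R^2$, with constraints*

$$p\le0,\qquad y-p\le0,\qquad p^2+y^2-4\le0.$$

*Start at $(p,y)=(1,1)$ with zero multipliers. Under (2), error-free PI control satisfies $\sup_t(y_t-p_t)\le C/\omega$. For all $\eta_x>0$ and $0<\eta_{\rm dual}\le c$, (AL-GDA) satisfies $\sup_t(y_t-p_t)>1/6$.*

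*Proof.* See Appendix C. ∎

### 4.4 Practical Implications for Hyper-parameter Tuning

Condition (2) gives the hyper-parameters separate roles. The ratio $\eta_{\rm dual}/\omega$ sets how fast violations contract per round. The coefficient $\omega$ bounds the overshoot. The product $\omega K\eta_x$ must be small enough for the controller to keep up with the optimizer.

Doubling $K$ and halving $\eta_x$ leaves the gains and the bounds of Theorem 2 unchanged. The theorem therefore permits extra primal steps, but promises no speed-up from them.

### 4.5 Limits of PI Control

**Proposition 3 (Two hypotheses that cannot be dropped).** *Consider (PI) with exact gradient descent.*

1. *There is a quadratic problem satisfying Assumptions 1 and 2 whose solution is exponentially unstable for all gains whenever $K\eta_x\ge1$.*
2. *There is a $C^2$ problem with convex quadratic constraints, a Slater point and a compact feasible set with the following property. For $K=1$ and all $\omega,\eta_{\rm dual},\eta_x>0$, there are runs arbitrarily close to a KKT pair along which $\|\nabla_x\mathcal L\|$ is a positive constant.*

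*Proof.* See Appendix C. ∎

Part 1 confirms the warning of Ramirez & Lacoste-Julien about long inner minimizations. The obstacle is the total learning rate, not the number of steps. Part 2 shows that LICQ cannot be replaced by Slater's condition.

## 5 Conclusion

PI control converts a descent optimizer into a method for non-convex constrained problems, with the same dependence on accuracy as in unconstrained optimization. This holds for adaptive, second-order and multi-step optimizers, including those for which the ALM equivalence fails.

Three questions remain open here: explicit constants suitable for tuning, avoidance of saddle points, and exact convergence with a fixed batch size. For the last, K. Liu et al. (2026) study the bias that sampled constraints cause in augmented primal–dual dynamics.

# Appendix

## A Proofs for Descent Optimizers

**Lemma 1.** *If $J$ starts at $k_0$, then, for a constant $c_\rho$ depending only on $\rho$,*

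$$\sum_{k\in J}d_k^2\le c_\rho\Big(V(J)+\sum_{j=0}^{k_0}\rho^j\|w_{k_0-j}\|^2\Big).\tag{3}$$

*Proof.* For $k\in J$, $d_k$ equals $\rho^{k-k_0}d_{k_0}$ plus the convolution of $(\rho^i)_{i\ge1}$ with the increment norms inside $J$. Young's inequality bounds the sum of squares of the convolution by $V(J)/(1-\rho)^2$. For the first term, use $d_{k_0}\le2\sum_j\rho^j\|w_{k_0-j}\|$ and Cauchy–Schwarz. ∎

**Proof of Proposition 1.** Let $m_k=\sum_j\pi_{k,j}w_{k-j}$ and $e_k=m_k-w_k$. Since the weights sum to one, telescoping gives $\|e_k\|\le Bd_k/(1-\rho)$.

Dropping the index, we have

$$m^\top Pm\ge a\|u\|^2,\qquad m^\top Pm\ge\frac aW\Big(\tfrac12\|w\|^2-\|e\|^2\Big).$$

Therefore

$$\langle w,u\rangle\ge\tfrac12m^\top Pm-\tfrac12e^\top Pe\ge\frac a8\Big(\frac{\|w\|^2}W+\|u\|^2\Big)-\Big(\frac a4+\frac1{2a}\Big)\|e\|^2.$$

Sum over $J$ and apply (3). The last sum in (3) is at most $W^2/(1-\rho)$, so (1) holds with $\kappa=a/8$. ∎

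This proof shows slightly more. For these optimizers, the constant $1$ in $C_W(1+V(J))$ can be replaced by the last sum in (3). We use this for Corollary 3.

**Proof of Theorem 1.** "1 ⇒ 2." Let $\nabla F$ be $L$-Lipschitz and $J=\{0,\dots,n-1\}$. Then $V(J)\le L^2\eta_x^2\sum_J\|u_k\|^2$. Smoothness and (1) give

$$F(x^n)-F(x^0)\le-\frac{\kappa\eta_x}W\sum_J\|w_k\|^2-\eta_x\Big(\kappa-\frac{L\eta_x}2-C_WL^2\eta_x^2\Big)\sum_J\|u_k\|^2+\eta_xC_W.$$

The bracket is positive for small $\eta_x$, so statement 2 holds with $\Gamma=1/\kappa$.

"2 ⇒ 1." Choose $\phi:\mathbb R\to[-2,\infty)$ with Lipschitz derivative, $0\le\phi'\le1$, and $\phi(s)=s$ for $s\ge-1$. Fix $w\ne0$, and run the optimizer on $F(x)=\phi(\langle w,x\rangle)$ from $x^0=0$.

Until $\langle w,x^k\rangle$ falls below $-1$, all inputs equal $w$. During this period forgetfulness gives, uniformly in $k$,

$$\langle w,x^k\rangle=-k\eta_x\langle w,\Psi(w)\rangle+O(\eta_x).$$

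If $\langle w,\Psi(w)\rangle\le0$, the period never ends for small $\eta_x$, contradicting statement 2. Otherwise it lasts at least $(1-O(\eta_x))/(\eta_x\langle w,\Psi(w)\rangle)$ steps. Statement 2 then implies

$$\langle w,\Psi(w)\rangle\ge\frac{\|w\|^2}{2\Gamma\max\{1,\|w\|\}}.$$

If $\|\Psi(w)\|\le B\min\{\|w\|,1\}$, the right side also dominates a fixed multiple of $\|\Psi(w)\|^2$. If $\Psi$ is homogeneous, scaling from the unit sphere gives $\langle w,\Psi(w)\rangle\ge\|w\|^2/(2\Gamma)$, with the same consequence. Hence some $\kappa>0$ satisfies

$$\langle w,\Psi(w)\rangle\ge2\kappa\big(\|w\|^2/W+\|\Psi(w)\|^2\big)\quad\text{for all }W\ge\max\{1,\|w\|\}.$$

With $e_k=u_k-\Psi(w_k)$, Young's inequality yields

$$\langle w_k,u_k\rangle\ge\kappa\big(\|w_k\|^2/W+\|u_k\|^2\big)-\Big(2\kappa+\frac W{4\kappa}\Big)\|e_k\|^2.$$

Since $\|e_k\|\le B_W(\rho^k+d_k)$, summing and applying (3) proves (1). ∎

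## B Proof of Theorem 2

We derive a dissipation inequality (Lemma 3) and solve the dual recursion for the constraint values (Lemma 4). These bound the iterates (Lemma 5). LICQ then controls the energy supplied by the controller (Lemma 6).

### B.1 Constants and Notation

Let $\mathcal B$ be a closed ball containing all points within distance $2$ of $S$. Let $G\ge1$ bound $\|\nabla f\|$, $\|g\|$, $\|\nabla g\|$ and the Lipschitz constants of $\nabla f$ and $\nabla g$ on $\mathcal B$. Put

$$S_\delta=\{x\in\mathcal B:\operatorname{viol}_i(x)\le b_i+\delta\text{ for all }i\}.$$

**Lemma 2.** *There are $\delta,\sigma,\theta>0$ such that every $x\in S_\delta$ is within distance $1$ of $S$ and satisfies*

$$\langle\lambda,g(x)\rangle+2\sigma\|\lambda\|\le\theta\|\nabla g(x)^\top\lambda\|\qquad\text{for all }\lambda\in Y.\tag{4}$$

*Proof.* The compact sets $S_\delta$ decrease to $S$ as $\delta\to0$, which gives the first claim.

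Suppose (4) fails with $\delta=\sigma=1/n$ and $\theta=n$ for all large $n$. Normalize the multipliers and pass to a subsequence. In the limit we obtain $x\in S$ and a unit vector $\lambda\in Y$ with $\nabla g(x)^\top\lambda=0$ and $\langle\lambda,g(x)\rangle\ge0$.

For $p$ as in Assumption 2, it follows that $\langle\lambda,g(x)+\nabla g(x)p\rangle\ge0$. This forces $\lambda_i=0$ for $i\in\mathcal I$. Independence of the equality gradients then gives $\lambda=0$, a contradiction. ∎

Set $\alpha_0=\kappa\sigma/(8\theta^2G)$. Given $\alpha\in(0,\alpha_0]$, define

$$\Lambda=\max\Big\{2\Lambda_0+4,\ \frac4{\alpha\sigma}\Big(\frac{G^2}{2\kappa}+3\alpha\theta G+1\Big)\Big\},\qquad W=4G\Lambda.\tag{5}$$

Below, $C'$ denotes positive constants that depend only on the problem, $b$, the optimizer, $\Lambda_0$ and $\alpha$. They may change from line to line. **They never depend on $C$, $\omega$, $\tau$, $K$ or $T$.** The constant $C$ is chosen last, large enough for the finitely many comparisons with them.

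Write $\beta=\alpha\tau=\eta_{\rm dual}/\omega$ and $q=1/(1+\beta)$. The hypotheses give

$$\omega\tau\le1/C,\qquad\omega\|\xi_t\|\le1/C,\qquad N_t\le2/C,\qquad\beta\le1.$$

Let $A_t$ and $U_t$ be the averages of $\|w_k\|^2$ and $\|u_k\|^2$ over round $t$. Then $\|x^k-x_t\|\le\tau\sqrt{U_t}$ for $tK\le k\le(t+1)K$. Write $\Delta\lambda_t=\lambda_{t+1}-\lambda_t$.

Call $T$ *good* if $\|\lambda_t\|\le\Lambda$ for $t\le T$ and $x^k\in\mathcal B$ for $k\le TK$. While the primal iterates lie in $\mathcal B$ and the multipliers in use have norm at most $\Lambda$, we have $\|w_k\|\le(G+1)(1+\Lambda)\le W$. Applying (1) to $J=\{k\}$, and then using nonexpansiveness of $\Pi$, gives

$$\|u_k\|\le C',\qquad\|\Delta\lambda_t\|\le C'\omega\tau+2/C\le1.\tag{6}$$

Finally, the projection in (PI) can be written as

$$\Delta\lambda_t=\omega\big((1+\beta)\hat g_{t+1}-\hat g_t\big)+n_{t+1},\tag{7}$$

where $n_{t+1}\ge0$ vanishes on $\mathcal E$ and $\langle n_{t+1},\lambda_{t+1}\rangle=0$.

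### B.2 Dissipation

Define the energy

$$E_t=f(x_t)+\frac{\|\lambda_t\|^2}{2\omega}-\langle\lambda_t,\xi_t\rangle.$$

**Lemma 3.** *If $T$ is good and $0\le t_0<T$, then*

$$E_T-E_{t_0}\le\sum_{t=t_0}^{T-1}\Big[-\frac{\kappa\tau}2\Big(\frac{A_t}W+U_t\Big)+\beta\langle\lambda_{t+1},\hat g_{t+1}\rangle+C'\tau N_t\Big]+C'\tau.\tag{8}$$

*Proof.* Taking the inner product of (7) with $\lambda_{t+1}/\omega$ gives

$$\langle\lambda_{t+1},\hat g_{t+1}-\hat g_t\rangle=\frac{\|\lambda_{t+1}\|^2-\|\lambda_t\|^2+\|\Delta\lambda_t\|^2}{2\omega}-\beta\langle\lambda_{t+1},\hat g_{t+1}\rangle.$$

Substituting $\hat g_t=g(x_t)+\xi_t$ yields the identity

$$
\begin{aligned}
E_{t+1}-E_t={}&\mathcal L(x_{t+1},\lambda_t)-\mathcal L(x_t,\lambda_t)+\beta\langle\lambda_{t+1},\hat g_{t+1}\rangle\\
&+\langle\Delta\lambda_t,\,g(x_{t+1})-g(x_t)-\xi_t\rangle-\frac{\|\Delta\lambda_t\|^2}{2\omega}.
\end{aligned}
$$

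By Young's inequality, its second line is at most

$$2\omega G^2\tau^2U_t+2\omega\|\xi_t\|^2-\frac{\|\Delta\lambda_t\|^2}{4\omega}.$$

Smoothness of $\mathcal L(\cdot,\lambda_t)$ on $\mathcal B$, with Young's inequality for the gradient errors, gives

$$\mathcal L(x_{t+1},\lambda_t)-\mathcal L(x_t,\lambda_t)\le-\frac\tau K\sum_{k\text{ in round }t}\langle w_k,u_k\rangle+\Big(\frac\kappa4+C'\tau\Big)\tau U_t+C'\tau N_t.$$

Let $J$ consist of the steps in rounds $t_0,\dots,T-1$. Consecutive inputs differ by at most $C'(\eta_x\|u_k\|+\zeta_k+\zeta_{k+1})$, plus $G\|\Delta\lambda_t\|$ at the end of round $t$. Hence

$$\frac{V(J)}K\le C'\sum_{t=t_0}^{T-1}\big(\tau^2U_t+\|\Delta\lambda_t\|^2+N_t\big).$$

Sum over the rounds and apply (1). The resulting coefficients are as follows:

- $A_t$ has coefficient $-\kappa\tau/W$.
- $U_t$ has coefficient at most $\tau(-3\kappa/4+C'\omega\tau)\le-\kappa\tau/2$.
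- $\|\Delta\lambda_t\|^2$ has coefficient at most $C'\tau-1/(4\omega)\le0$.

The additive constant is $\tau C_W/K\le C'\tau$. This proves (8). ∎

### B.3 Solving the Dual Recursion

Starting from $r_0=s_0=0$, define

$$r_t=q(r_{t-1}+\lambda_t-\lambda_{t-1}),\qquad s_t=q(s_{t-1}+n_t/\omega),\qquad z_t=\lambda_t-r_t.$$

Then $s_t\ge0$ vanishes on $\mathcal E$, so $\langle\lambda_t,s_t\rangle\ge0$. Moreover, $z_0=\lambda_0$ and

$$z_t=qz_{t-1}+(1-q)\lambda_t=z_{t-1}+\beta r_t.$$

Thus $z_t$ is a moving average of the multipliers, and $r_t$ is the deviation from it.

**Lemma 4.** *For all $t$,*

$$\hat g_t=q^t\hat g_0+r_t/\omega-s_t.\tag{9}$$

*If $T$ is good, then $\|r_t\|\le2\Lambda$ for $t\le T$, and*

$$\beta\sum_{t=1}^T\langle\lambda_t,\hat g_t\rangle\le\Lambda\|\Pi\hat g_0\|+\frac{\Lambda^2}{2\omega}+\frac{2\beta}\omega\sum_{t=1}^T\|r_t\|^2-\beta\sum_{t=1}^T\langle\lambda_t,s_t\rangle.\tag{10}$$

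*Proof.* Equation (9) follows from (7) by induction. Since $z_t$ is a convex combination of multipliers, $\|z_t\|\le\Lambda$ and $\|r_t\|\le2\Lambda$.

Next, $\langle\lambda_t,\hat g_0\rangle\le\Lambda\|\Pi\hat g_0\|$ and $\beta\sum_{t\ge1}q^t=1$. Also, $z_t-z_{t-1}=\beta r_t$ implies

$$\beta\langle\lambda_t,r_t\rangle=\tfrac12\big(\|z_t\|^2-\|z_{t-1}\|^2\big)+\big(\beta+\beta^2/2\big)\|r_t\|^2.\tag{11}$$

Insert (9) into the left side of (10), and sum using these facts. ∎

For good $T$, (9) gives

$$g_i(x_T)\le q^Tg_i(x_0)+(2\Lambda+2)/\omega,\tag{12}$$

and likewise for $-g_i$ when $i\in\mathcal E$.

### B.4 Boundedness

**Lemma 5.** *Every $T$ is good.*

*Proof.* We show by induction that $x_t\in S_\delta$ and $\|\lambda_t\|\le\Lambda-1$. At $t=0$, we have $\operatorname{viol}_i(x_0)\le b_i+G/\omega$ and $\|\lambda_0\|\le\Lambda_0+1\le\Lambda/2$.

Suppose the claim holds for $t<T$. Take the primal steps in order. By (6), each round moves at most $C'\tau\le1$ from its starting point, so Lemma 2 keeps all iterates in $\mathcal B$. Equation (6) also gives $\|\lambda_T\|\le\Lambda$. Thus $T$ is good, and (12) gives $x_T\in S_\delta$.

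Suppose $\|\lambda_T\|>\Lambda-1$. Let $t_0<T$ be the last index with $\|\lambda_{t_0}\|\le\Lambda/2$. For $t_0\le t<T$ and every step $k$ in round $t$,

$$\|\nabla_x\mathcal L(x_{t+1},\lambda_{t+1})-w_k\|\le C'(\tau+\zeta_k)+G\|\Delta\lambda_t\|\le2G.$$

Some such $k$ has $\|w_k\|\le\sqrt{A_t}$. Using (4), $\|\xi_{t+1}\|\le\sigma$ and $\|\lambda_{t+1}\|>\Lambda/2$, we obtain

$$\langle\lambda_{t+1},\hat g_{t+1}\rangle\le\theta\big(\sqrt{A_t}+3G\big)-\sigma\Lambda/2.$$

Substitute this into (8). Since $f(x_t)-f(x_{t+1})\le G\tau\sqrt{U_t}$ and $C'N_t\le1$,

$$\frac{\|\lambda_T\|^2-\|\lambda_{t_0}\|^2}{2\omega}\le\frac{2\Lambda}{C\omega}+C'\tau+\tau\sum_{t=t_0}^{T-1}\Theta_t,$$

where

$$\Theta_t=\Big(G\sqrt{U_t}-\frac{\kappa U_t}2\Big)+\Big(\alpha\theta\sqrt{A_t}-\frac{\kappa A_t}{2W}\Big)+3\alpha\theta G+1-\frac{\alpha\sigma\Lambda}2.$$

The first bracket is at most $G^2/(2\kappa)$. The second is at most $\alpha^2\theta^2W/(2\kappa)\le\alpha\sigma\Lambda/4$, because $\alpha\le\alpha_0$. By (5), $\Theta_t\le0$. Therefore

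$$\|\lambda_T\|^2\le\frac{\Lambda^2}4+\frac{4\Lambda+2C'}C\le\frac{\Lambda^2}4+1\le(\Lambda-1)^2,$$

a contradiction. ∎

This proves boundedness. Together with (12), it proves part (b).

### B.5 Closing the Loop

Let $Q=\sum_{t=1}^T\|r_t\|^2$.

**Lemma 6.** *For every $T\ge1$,*

$$Q\le C'\Big(\sum_{t<T}U_t+\sum_{t=1}^TR_t^2+\frac{R_0^2}\tau\Big).\tag{13}$$

*Proof.* Define

$$
\begin{aligned}
H(x)&=\nabla g(x)\nabla g(x)^\top+\operatorname{diag}(g(x))^2+\|\Pi g(x)\|^2I,\\
\mu(x)&=-H(x)^{-1}\nabla g(x)\nabla f(x).
\end{aligned}
$$

At infeasible points, the last term makes $H$ positive definite. At a feasible point, $v^\top Hv=0$ forces $v$ to be supported on the active constraints, with $\nabla g^\top v=0$. LICQ then gives $v=0$. By compactness, $H^{-1}$ is bounded and $\mu$ is Lipschitz on $\mathcal B$.

The identity

$$H(\lambda-\mu)=\nabla g\,\nabla_x\mathcal L(x,\lambda)+g\odot g\odot\lambda+\|\Pi g\|^2\lambda$$

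shows that $e_t=\lambda_t-\mu(x_t)$ satisfies

$$\|e_t\|\le C'R_t.\tag{14}$$

Solve the recursion for $r_t$, and sum by parts in the terms involving $e_j$:

$$r_t=\sum_{j=1}^tq^{t-j+1}\big(\mu(x_j)-\mu(x_{j-1})\big)+e_t-\beta\sum_{j=1}^tq^{t-j+1}e_j-q^te_0.$$

Since $\sum_{j\ge1}q^j=1/\beta$, Young's convolution inequality gives

$$\sqrt Q\le\frac{C'\tau}\beta\Big(\sum_{t<T}U_t\Big)^{1/2}+2\Big(\sum_{t=1}^T\|e_t\|^2\Big)^{1/2}+\frac{\|e_0\|}{\sqrt\beta}.$$

Now use $\beta=\alpha\tau$ and (14). ∎

**Proof of parts (a) and (c).** Put

$$D=\sum_{t<T}(A_t+U_t)+\sum_{t=1}^T\langle\lambda_t,s_t\rangle,\qquad N=\sum_{t<T}N_t.$$

We first bound the residuals. Comparing $\nabla_x\mathcal L(x_t,\lambda_t)$ with each input of round $t$ and averaging gives

$$\|\nabla_x\mathcal L(x_t,\lambda_t)\|^2\le C'(A_t+U_t+N_t).$$

Let $h_t=q^t\|\hat g_0\|+\|r_t\|/\omega+\|\xi_t\|$. Since $\Pi(-s_t)=0$ and $\lambda_t\odot s_t\ge0$, equation (9) implies

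$$\|\Pi g(x_t)\|\le h_t,\qquad\|\lambda_t\odot g(x_t)\|\le\Lambda h_t+\langle\lambda_t,s_t\rangle.$$

It also gives $\|s_t\|\le C'$, so $\langle\lambda_t,s_t\rangle^2\le C'\langle\lambda_t,s_t\rangle$. Hence

$$R_t^2\le C'\big(A_t+U_t+N_t+\langle\lambda_t,s_t\rangle+q^{2t}+\|r_t\|^2/\omega^2\big).\tag{15}$$

Sum (15) over $t<T$. Using $R_T\le C'$ and $\sum_tq^{2t}\le C'/\tau$, we get

$$\sum_{t\le T}R_t^2\le C'\big(D+N+1/\tau+Q/\omega^2\big).$$

Insert this into (13), with $R_0\le C'$. Since $\omega\ge C$, the term $Q/\omega^2$ can be absorbed, and

$$Q+\sum_{t\le T}R_t^2\le C'(D+N+1/\tau).\tag{16}$$

Now combine (8), for $t_0=0$, with (10). Since $|E_t-f(x_t)|\le C'/\omega$ and $\tau\le1/\omega$,

$$f(x_T)-f(x_0)+\gamma\tau D\le\Lambda\|\Pi g(x_0)\|+\frac{C'}\omega+C'\tau N+\frac{2\alpha\tau}\omega Q,$$

where $\gamma=\min\{\kappa/(2W),\alpha\}$. By (16) and $\omega\ge C$, the last term is at most $\gamma\tau D/2+C'\tau N+C'/\omega$. Therefore

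$$f(x_T)-f(x_0)+\tfrac12\gamma\tau D\le\Lambda\|\Pi g(x_0)\|+C'/\omega+C'\tau N.$$

Since $D\ge0$, this proves (c). Since $f$ is bounded on $\mathcal B$, it also gives $D\le C'(1/\tau+N)$. Part (a) follows from (16) and $\|x_{t+1}-x_t\|^2\le\tau^2U_t$. ∎

## C Further Proofs

**Proof of Corollary 1.** The claims about residuals and limit points follow from Theorem 2(a) and continuity of $R$. The sequence $x_t$ is bounded and its steps tend to zero, so its limit set is connected. If the KKT points are isolated, this set is a single point. The multipliers then converge by (14). ∎

**Proof of Corollary 2.** Constants here may depend on the fixed gains, $K$ and $\sigma_0$. The conclusions of Theorem 2 up to round $T$ use only the errors up to that time.

By Markov's inequality and a union bound, those errors satisfy the hypotheses with probability at least $1-p/2$ once $n$ exceeds a constant times $\log(2T/p)$.

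By convexity of the exponential, the averages of $\zeta_k^2$ and of $\|\xi_t\|^2$ satisfy the same moment bounds as their terms. Thus $T^{-1}\sum_{t<T}N_t=O(\log(2/p)/n)$ with probability at least $1-p/2$.

On both events, Theorem 2(a) bounds the average squared residual by $O(1/T+\log(2/p)/n)$. The stated choices of $T$ and $n$ meet both requirements. ∎

**Proof of Corollary 3.** Nondegeneracy makes the Jacobian of the KKT equations for the active constraints nonsingular. Nearby KKT points have multipliers $\mu(x)$ close to $\lambda^*$, and hence the same active set. So $x^*$ is an isolated KKT point, as well as a strict local minimizer.

*Convergence.* Choose $\varrho>0$ such that, within distance $2\varrho$, the point $x^*$ is the only KKT point and the only feasible minimizer. By compactness, there is $\nu>0$ such that every $x$ with $\varrho\le\|x-x^*\|\le2\varrho$ satisfies

$$f(x)>f(x^*)+\nu\quad\text{or}\quad\|\Pi g(x)\|>\nu.$$

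For large $\omega$, parts (b) and (c) of Theorem 2 exclude every $x_t$ from this shell. By (6), a round moves at most $C'/\omega<\varrho$, so the iterates cannot cross it. Corollary 1 and (14) give convergence to $(x^*,\lambda^*)$.

*Linear rate.* For large $t$, the inactive multipliers are zero: before projection, their updates converge to $\eta_{\rm dual}\,g_i(x^*)<0$. The active inequality multipliers are positive. We may therefore discard the inactive constraints and the projection.

In the rest of this proof, $O(\cdot)$ may depend on the gains and $K$, but not on time. Let

$$X_t=A_t+R_t^2,\qquad M_t=\sum_{j=0}^t\rho^jX_{t-j},$$

with $\rho$ from Proposition 1. Nonsingularity and strict complementarity give

$$\|(x_t,\lambda_t)-(x^*,\lambda^*)\|=O(R_t),\qquad\mathcal L(x_t,\lambda_t)-f(x^*)=O(R_t^2).$$

Redefine $r_t=\omega g(x_t)$ and $z_t=\lambda_t-r_t$. By (7), these obey the recursions of §B.3 for large $t$. They also satisfy

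$$E_t-\frac{\|z_t\|^2}{2\omega}=\mathcal L(x_t,\lambda_t)-\frac\omega2\|g(x_t)\|^2.$$

Apply (8) and (11) from a large time $t_0$ to infinity. All sums are finite by Appendix B. By the remark after the proof of Proposition 1, the additive constant in (8) can be replaced by $O(M_{t_0})$. Hence

$$\frac{\kappa\tau}{2W}\sum_{t\ge t_0}(A_t+U_t)\le\frac{2\alpha\tau}\omega\sum_{t>t_0}\|r_t\|^2+O(M_{t_0}).$$

Restart the proof of Lemma 6 at $t_0$. It acquires the extra term $q^{t-t_0}r_{t_0}$, where $\|r_{t_0}\|=O(R_{t_0})$, and gives

$$\sum_{t\ge t_0}\|r_t\|^2\le C'\sum_{t\ge t_0}(U_t+R_t^2)+O(R_{t_0}^2).$$

Also, $R_t^2\le C'(A_t+U_t+\|r_t\|^2/\omega^2)$. For large $\omega$, the same two absorptions as in §B.5 give $\sum_{t\ge t_0}X_t=O(M_{t_0})$. Consequently, for some $\Gamma_1>1$ and all large $t_0$,

$$\sum_{t\ge t_0}M_t=\frac{M_{t_0}+\sum_{t>t_0}X_t}{1-\rho}\le\Gamma_1M_{t_0}.$$

These tail sums therefore shrink by a factor of at least $1-1/\Gamma_1$ at each step. So $R_t$, and with it the distance to $(x^*,\lambda^*)$, decays geometrically. ∎

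**Proof of Proposition 2.** The constraints are convex, the feasible set is compact, and LICQ holds. Theorem 2(b) therefore gives the claim for PI control.

For (AL-GDA), suppose that $y_t-p_t\le1/6$ for all $t$. Let $T\le\infty$ be the first time at which $p_T\le1/2$, and put $\hat\lambda_t=\Pi(\lambda_t+cg(x_t))$. For $t<T$, the dual recursion gives

$$\hat\lambda_{t,1}\ge\frac{c+t\eta_{\rm dual}}2,\qquad\hat\lambda_{t,2}\le\frac{c+t\eta_{\rm dual}}6\le\frac{\hat\lambda_{t,1}}3.$$

While the iterates lie in $[0,1]^2$, the third multiplier is zero. Each step then decreases $p$ by $\eta_x(\hat\lambda_{t,1}-\hat\lambda_{t,2})\ge\eta_xc/3$. It decreases $y$ by $\eta_x\hat\lambda_{t,2}$, which is at most half as much.

By induction, the iterates stay in $[0,1]^2$ before time $T$. Hence $T$ is finite and $1-y_T\le(1-p_T)/2$. This gives $y_T-p_T\ge(1-p_T)/2\ge1/4$, a contradiction. ∎

**Proof of Proposition 3.** Write $\eta=\eta_{\rm dual}$.

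*Part 1.* Minimize $-(p^2+y^2)/2$ subject to $p=0$ and $2y=0$. Let $a=(1+\eta_x)^K\ge1+K\eta_x\ge2$. A coordinate $x$ with constraint coefficient $\chi\in\{1,2\}$ satisfies $x_{t+1}=ax_t-(a-1)\chi\lambda_t$. Eliminating the multiplier gives

$$x_{t+1}-\big(1+a-(a-1)\chi^2(\eta+\omega)\big)x_t+\big(a-(a-1)\chi^2\omega\big)x_{t-1}=0.$$

The product of the characteristic roots is $a-(a-1)\chi^2\omega$. If $\omega<1$, it exceeds $1$ for $\chi=1$. If $\omega\ge1$, it is at most $4-3a\le-2$ for $\chi=2$. In both cases some root lies outside the unit circle.

*Part 2.* Use variables $(p,y)\in\mathbb C\times\mathbb R$, and let $a_j=e^{2\pi\mathrm ij/3}$. Define

$$
\begin{aligned}
f&=y-|p|^2-\varphi(|p|^2),\qquad\varphi(\varrho)=\int_0^\varrho\sqrt s\,\sin^2(\log s)\,ds,\\
g_j&=|p|^2+\operatorname{Re}(\bar a_jp^2)-y\quad(j=0,1,2),\qquad g_3=y-1.
\end{aligned}
$$

All four constraints are convex inequalities. They imply $|p|^2\le y\le1$, and $(0,1/2)$ is a Slater point. The Hessian of $\varphi(|p|^2)$ is $O(|p|)$, so $f$ is $C^2$. The origin with multipliers $(\tfrac13,\tfrac13,\tfrac13,0)$ is a KKT pair.

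For small $\varrho>0$, define $\vartheta\in(0,\pi/2)$ and $Z\in\mathbb C$ by

$$\frac{\sin^2\vartheta}{\cos\vartheta}=\frac32\eta_x\eta\varrho,\qquad Z=\omega+\frac\eta{1-e^{-2\mathrm i\vartheta}}=\omega+\frac\eta2-\frac{\mathrm i\eta}2\cot\vartheta.$$

Consider the sequence

$$p_t=\sqrt\varrho\,e^{\mathrm it\vartheta},\qquad y_t=\varrho,\qquad\lambda_{t,j}=\tfrac13+\operatorname{Re}(\bar a_jZp_t^2)\ \ (j\le2),\qquad\lambda_{t,3}=0.$$

Since $|Z|\varrho=O(\sqrt\varrho)$, the first three multipliers are positive. The whole sequence approaches the KKT pair as $\varrho\to0$.

Along the sequence, $g_j=\operatorname{Re}(\bar a_jp_t^2)$ for $j\le2$, and $g_3$ is a negative constant. The choice of $Z$ therefore makes the dual recursion hold for $t\ge1$. It holds at $t=0$ if we set $\lambda_{-1,j}=\lambda_{0,j}-\eta g_j(p_0,y_0)$ for $j\le2$, and $\lambda_{-1,3}=0$.

Because $\sum_ja_j=\sum_ja_j^2=0$, we have $\sum_{j\le2}\lambda_{t,j}=1$ and $\sum_{j\le2}\lambda_{t,j}a_j=\frac32Zp_t^2$. The gradient of $\operatorname{Re}(\bar a_jp^2)$ is $2a_j\bar p$. Hence

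$$\partial_y\mathcal L=0,\qquad\nabla_p\mathcal L=\big(3Z\varrho-2\varphi'(\varrho)\big)p_t.$$

The primal recursion thus holds exactly when

$$e^{\mathrm i\vartheta}=1-\eta_x\big(3Z\varrho-2\varphi'(\varrho)\big).$$

The imaginary part of this equation is the definition of $\vartheta$. The real part is

$$\frac{2\sin^2(\log\varrho)}{\sqrt\varrho}=3\omega+\frac{3\eta}2-\frac{1-\cos\vartheta}{\eta_x\varrho}.$$

As $\varrho\to0$, the right side tends to $3\omega+3\eta/4>0$. The left side takes both the value zero and arbitrarily large values in every right neighborhood of zero. By continuity, the equation has arbitrarily small solutions $\varrho$. Each gives a run of (PI) with

$$\|\nabla_x\mathcal L\|=\frac{\sqrt\varrho\,|e^{\mathrm i\vartheta}-1|}{\eta_x}>0\qquad\text{for all }t.\qquad∎$$
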